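# Weight Decay Needs Exponentially Many Samples in Fourier Feature Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** A ReLU network with a Fourier embedding of dimension $D$ can be fitted to the low-pass Fourier coefficients of an image. Najaf and Ongie proved that a modified form of weight decay then recovers any single neuron from $O(D)$ samples. They conjectured the same for standard weight decay, along with two extensions to wider networks. We disprove all three conjectures. For images, standard weight decay needs $e^{\Omega(D)}$ samples to recover one neuron that draws a dot. We also prove that finitely many samples suffice for almost every network whose neurons change sign. For a generic dot of radius $r\to0$, our bounds match and the sample complexity is $r^{-\Theta(D)}$.

## 1 Introduction

We consider the exact recovery of a two-layer Fourier feature network from finitely many of its Fourier coefficients. The target, or teacher, has the form

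$$f(x)=a_1[\tau_1(x)]_++\dots+a_W[\tau_W(x)]_+,\qquad x\in\mathbb T^d=(\mathbb R/\mathbb Z)^d,\quad d\ge2 .$$

Each neuron $\tau_i$ lies in the space $V$ of real trigonometric polynomials of degree at most $m$ in each variable. This space has dimension $D=(2m+1)^d$. The weights of a neuron are its coefficients in the orthonormal sine-cosine basis, so their Euclidean norm is the $L^2$ norm $\|\tau_i\|$. Such networks were popularized by Tancik et al. [14] and are widely used to represent images.

We observe $\mathcal F_Kf=(\hat f(k))_{\|k\|_\infty\le K}$. Among all students $g=\sum_jb_j[\sigma_j]_+$ with these samples, weight decay selects a minimizer of $\frac12\sum_j(b_j^2+\eta(\sigma_j)^2)$. Standard weight decay is the case $\eta(\sigma)=\|\sigma\|$. We say that $f$ is *recovered* if a minimizer exists and every minimizer equals $f$ as a function.

Najaf and Ongie [10, 11] proved two sampling theorems, both for nonstandard penalties. With $\eta(\sigma)=\|\mathcal F_K[\sigma]_+\|_2$, every teacher of width one is recovered once $K\ge3m$. With $\eta(\sigma)=\int[\sigma]_+$ and an embedding made of the four first harmonics on $\mathbb T^2$, teachers with positive $a_i$ are recovered once $K\ge2W$, outside an explicit null set. They made three conjectures.

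1. The width-one theorem holds for standard weight decay [10, Section III-C].
2. If the normalized weight vectors are well separated on the sphere, then $K\ge3Wm$ suffices at width $W$, for both the standard penalty and the first modified penalty [10, Section III-C].
3. A guarantee like the four-feature theorem holds for standard weight decay [11, Section 3.3].

The standard penalty charges a neuron for its negative part, which the ReLU hides. We show that a student can shrink this part while changing the samples so little that the repair costs less than the saving.

### 1.1 Our contributions

- We show that standard weight decay needs $K\ge\exp(cD^{1/(d-1)})$ for almost every neuron that draws a nondegenerate dot of radius about $1/m$. Below this cutoff, no minimizer contains such a neuron, whatever the data. This disproves the first conjecture, and the second for the standard penalty.

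- We prove a sampling theorem for standard weight decay that allows any width and any signs. It covers almost every teacher whose neurons change sign. After a random perturbation of the weights of size $1/\mathrm{poly}(D)$, a cutoff of $\exp(O(D^3\log(DW)))$ suffices with high probability.

- For a generic dot of radius $r\to0$ in the plane, we determine the required cutoff up to a constant in the exponent. It is $r^{-\Theta(D)}$, while the modified penalty needs only $3m$.

- We show that no admissible penalty satisfies the second conjecture at width two, and that the third conjecture fails at every width $W\ge3$.

### 1.2 Related work

The closest works are [10, 11], whose model and convex formulation we use. Their evidence for standard weight decay is numerical and comes from random teachers with small $m$. On a phantom made of dots, however, [10] reports a much larger error for the standard penalty than for the modified one. Our lower bounds are consistent with that observation.

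Akiyama and Suzuki [1] and Wang et al. [15] prove recovery of planted ReLU neurons by norm minimization for spherical or Gaussian inputs. A Fourier embedding confines the inputs to a $d$-dimensional surface in $\mathbb R^D$. On this surface, very different weight vectors can give exponentially close outputs.

Bach [2], Savarese et al. [13] and Ongie et al. [12] bound the weight norm needed to represent a function by averaging neurons, and [12, 13] locate kinks by differentiation. We use both devices. Our recovery proof follows the dual certificate method of super-resolution [5, 9], with a certificate that concentrates along the zero sets of the teacher's neurons.

Our lower bounds use Dolph's Chebyshev window [8]. They also use the classical construction, by dimension counting, of polynomials that vanish or are very small along an analytic curve; compare [3, 7].

### 1.3 Notation

We write $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ for the inner product and norm of $L^2(\mathbb T^d)$, and $|E|$ for Lebesgue measure. A point is written $x=(x_1,y)$, and primes on functions denote derivatives in $x_1$. The constants $c,C>0$ depend only on $d$ and may change from line to line. Other dependencies are indicated. We use Bernstein's inequality $\|\partial_jp\|_\infty\le2\pi n\|p\|_\infty$, for trigonometric polynomials of degree $n$, without comment.

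### 1.4 Organization

Section 2 estimates the cost of representing a teacher and of correcting a residual. Section 3 proves the lower bounds, and Section 4 proves the recovery theorem. Section 5 treats other penalties and the four-feature model. Section 6 discusses what remains open.

## 2 The cost of fitting Fourier samples

### 2.1 Two-layer networks with weight decay

Following [11], we call $\eta\ge0$ *admissible* if it is continuous, positively homogeneous, and positive whenever $[\sigma]_+\ne0$. After rescaling each neuron, the training problem becomes

$$\min\ \sum_j|b_j|\,\eta(\sigma_j)\quad\text{subject to}\quad\mathcal F_K\sum_jb_j[\sigma_j]_+=\mathcal F_Kf. \tag{1}$$

We call this objective the *cost*, and we leave the width of the student unrestricted. If the sample vectors of its neurons are linearly dependent, we can move the $b_j$ along the dependence, without raising the cost, until one of them vanishes. Hence our negative results hold for every student width of at least $(2K+1)^d$, which is the regime of [10].

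Until Section 5 the penalty is the standard one, except in Lemma 1. Let $N_K(u)$ be the value of (1) with a function $u$ in place of $f$. Let $K_*(f)$ be the least $K\ge1$ at which $f$ is recovered.

The sample vectors of unit neurons form a compact set. Therefore the minimum is attained, and a mixture $\int[\sigma]_+\,d\mu(\sigma)$ of unit neurons has $N_K$ at most the total variation of $\mu$. By Lemma 2 below $N_K$ is finite, so it is a norm on sample vectors.

The next assumption says that each neuron can be identified from a patch of its zero set. We call a teacher *regular* if it satisfies the assumption for some parameters.

**Assumption 1.** Write $f$ with $a_i\neq0$ and $\|\tau_i\|=1$. There are $\Lambda\ge1$, $\lambda\in(0,1]$ and zeros $z_i$ of $\tau_i$ with the following properties, where $M=C_0DW\Lambda$ and $C_0=C_0(d)$ is a large constant.

(a) We have $|\tau_i'(z_i)|\ge1/\Lambda$ and $|\tau_j(z_i)|\ge1/\Lambda$ for $j\ne i$. Also $|\{|\tau_i|\le s\}|\le\Lambda s$ for all $s>0$.

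(b) For each unit $h\in V$ orthogonal to $\tau_i$, the inequality $|h(\psi_i(y),y)|\le\lambda$ holds on at most a fraction $M^{-5}$ of the cube $Q_i$.

Here $I_i\times Q_i$ is the box centered at $z_i$ with half-side $M^{-5}$ in $x_1$ and $M^{-10}$ in the other variables. Unit elements of $V$ have derivatives of order at most three bounded by $M^2$. So (a) implies that, on this box, $\tau_i'$ is constant to within one percent and $|\tau_j|\ge1/(2\Lambda)$ for $j\ne i$. It also implies that the zero set of $\tau_i$ in the box is an analytic graph $x_1=\psi_i(y)$, with $\psi_i$ within $M^{-7}$ of the center of $I_i$. This defines $\psi_i$.

Corollary 7 will show that almost every teacher whose neurons change sign is regular.

**Lemma 1.** *Let $f$ be regular and $\eta$ admissible. Every network equal to $f$ has cost at least $\sum_i|a_i|\min\{\eta(\tau_i),\eta(-\tau_i)\}$.*

*Proof.* Suppose $\sum_jb_j[\sigma_j]_+=f$, and fix $i$. By (b) and analyticity, a neuron that is not a multiple of $\tau_i$ vanishes only on a null subset of the graph of $\psi_i$. Choose a point of the graph outside these subsets, and compare the jumps of the $x_1$-derivatives there. This gives $\sum b_j|t_j|=a_i$, where the sum runs over the neurons of the form $\sigma_j=t_j\tau_i$. These neurons cost at least $|a_i|\min\{\eta(\tau_i),\eta(-\tau_i)\}$. Different $i$ involve different neurons. ∎

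Thus a regular teacher is not recovered if $N_K(f)<\sum_i|a_i|\|\tau_i\|$.

### 2.2 Correction of small residuals

**Lemma 2.** *For all $K\ge1$,*

$$N_K(u)\le C\|u\|_{C^{2d+3}}\qquad\text{and}\qquad N_K(u)\le CK^{2d+2}\|u\|_{L^1}.$$

*Proof.* Fix $k\in\mathbb Z^d$, and let $\sigma=\rho^2-\sum_j(1-\cos2\pi x_j)$ with $\rho=c/(1+|k|)$. The function $[\sigma]_+$ is even, and $\cos(2\pi k\cdot x)\ge1/2$ on its support. Its $k$-th Fourier coefficient $\alpha_k$ is therefore at least $c\rho^{d+2}$. For every phase $\theta$,

$$\cos(2\pi k\cdot x+\theta)=\alpha_k^{-1}\int\cos(2\pi k\cdot z+\theta)\,[\sigma(x-z)]_+\,dz .$$

Since $\|\sigma\|\le C$, summing over the observed frequencies gives

$$N_K(u)\le C\sum_{\|k\|_\infty\le K}(1+|k|)^{d+2}|\hat u(k)|.$$

The two claims follow from $|\hat u(k)|\le C(1+|k|)^{-2d-3}\|u\|_{C^{2d+3}}$ and $|\hat u(k)|\le\|u\|_{L^1}$. ∎

**Remark 1.** Lemma 2 already rules out a cutoff that works for all single neurons. Any minimizer $g$ satisfies

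$$\|g\|\le N_K(f)\le CK^{2d+2}\,|\{f\ne0\}|^{1/2}\,\|f\|.$$

So for fixed $K$, the relative error tends to one as the support of $f$ shrinks. The next section shows that recovery also fails when the support is far larger than the sampling resolution $1/K$.

## 3 Neurons that weight decay does not learn

Call $\tau\in V$ an *$R$-dot* if it changes sign, $\|\tau\|_\infty\le1$, and

$$\{\tau\ge0\}\subset\{|x|\le R/m\},\qquad|\tau|+|\nabla\tau|/m\ge1/R\ \text{ everywhere}.$$

An example, for large $m$ and some $R=R(d)$, is the shifted Fejér kernel

$$\tau^{\rm F}(x)=\prod_{j=1}^d\Big(\frac{\sin\pi(m+1)x_j}{(m+1)\sin\pi x_j}\Big)^2-\frac12 .$$

Indeed, $\tau^{\rm F}\le-1/4$ outside $[-1/m,1/m]^d$. On that cube, after rescaling by $m$, it converges in $C^1$ to a function for which zero is a regular value. Every $\tau\in V$ with $\|\tau-\tau^{\rm F}\|_\infty\le c$ is then a $2R$-dot.

**Theorem 3.** *Let $\tau\in V$ with $\|\tau\|_\infty\le1$, and let $K\ge1$. Then $N_K([\tau]_+)<\|\tau\|$ in each of the following cases.*

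*(a) $\tau\le-\beta<0$ on a cube of half-side $r\le1/2$, and $K\le(\beta/2m)^Ce^{cmr}$.*

*(b) $\tau$ is an $R$-dot, $m\ge m_0(d,R)$, and $K\le\exp(c_Rm^{d/(d-1)})$.*

*(c) $d=2$, $m\ge m_0$ and $\tau=\tau_0+r^2$, where $\tau_0\le0$ vanishes only at the origin and has a nonsingular Hessian there. Moreover $0<r<r_0(\tau_0)$ and $K\le r^{-cD}$.*

**Corollary 4.** *For such $\tau$ and $K$, no minimizer of (1), for any data, uses a positive multiple of $\tau$ with nonzero outer weight. Every regular teacher with such a neuron has $K_*(f)>K$.*

To see this, replace the neuron by a cheaper network with the same samples. This proves the first claim, and the second then follows from Lemma 1. The first claim also holds for global minimizers of any loss on the samples plus a positive multiple of the penalty.

**Remark 2 (Pixel samples).** Theorem 3 and Corollary 4 remain true when we observe values on a uniform grid of $(2K+1)^d$ points. The first bound of Lemma 2 follows by summing over all frequencies. Trigonometric interpolation gives the second with $\|u\|_\infty$ in place of $\|u\|_{L^1}$, which is all that we use below.

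All three cases rest on one lemma. The change in the output will split into a smooth part and a remainder, and only the remainder has to be small in terms of $K$.

**Lemma 5.** *There is $C_1=C_1(d)$ with the following property. Let $\tau\in V$ with $\|\tau\|_\infty\le1$. Let $p$ be a real trigonometric polynomial of degree at most $m/(2d+4)$ with $\|p\|_\infty=1$. Suppose that $B\ge2m$, $0<\varepsilon\le\varepsilon_1$, and*

$$|p|\le\varepsilon+B|\tau|\ \text{ on }\mathbb T^d,\qquad|p|\le\varepsilon_1\ \text{ on }\{\tau>0\}. \tag{2}$$

*If $\varepsilon_1\le B^{-C_1}$ and $K^{2d+2}\varepsilon\le B^{-C_1}$, then $N_K([\tau]_+)<\|\tau\|$.*

*Proof.* Put $\ell=2d+4$ and $\sigma=\tau+p^\ell/B\in V$. On $\{\tau\le0\}$, (2) gives $2\tau+p^\ell/B\le(2\varepsilon-|p|)/B$. Using $|p|\le\varepsilon_1$ on the complement, we obtain

$$\|\sigma\|^2-\|\tau\|^2=\frac1B\int p^\ell\Big(2\tau+\frac{p^\ell}B\Big)\le-\frac1{B^2}\int|p|^{\ell+1}+6\varepsilon_1 .$$

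We have $|p|\ge1/2$ on a ball of radius $c/m$, and $\|\tau\|\le1$. For large $C_1$ it follows that

$$\|\sigma\|\le\|\tau\|-cB^{-d-2}. \tag{3}$$

Let $\vartheta:\mathbb R\to[0,1]$ be smooth, zero on $(-\infty,0]$ and one on $[1,\infty)$. Define

$$u=B^{-1}p^\ell\,\vartheta(B\tau/\varepsilon).$$

Where $\tau\le0$, we have $\sigma\le\varepsilon$ and $u=0$. Where $\tau\ge\varepsilon/B$, we have $[\sigma]_+-[\tau]_+=u$. On the layer in between, $|p|\le2\varepsilon$. Hence

$$\big\|[\sigma]_+-[\tau]_+-u\big\|_\infty\le2\varepsilon. \tag{4}$$

Now take a derivative of $u$ of order $j\le\ell-1$. Consider a term in which $i$ derivatives fall on $p^\ell$. It is bounded by $B^C|p|^{\ell-i}\varepsilon^{-(j-i)}$. If $i<j$, the term is supported on the layer and is at most $B^C\varepsilon$. If $i=j$, it vanishes outside $\{\tau>0\}$ and is at most $B^C\varepsilon_1$. Thus $\|u\|_{C^{2d+3}}\le B^C\varepsilon_1$.

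Combining this with (3), (4) and Lemma 2 gives

$$N_K([\tau]_+)\le\|\tau\|-cB^{-d-2}+B^C\varepsilon_1+CK^{2d+2}\varepsilon .$$

This is less than $\|\tau\|$ for large $C_1$. ∎

*Proof of Theorem 3.* Put $m_1=\lfloor m/(2d+4)\rfloor$ and $Z=\{\tau=0\}$.

(a) Center the cube at the origin. With $T_n$ the Chebyshev polynomial, let

$$p(x)=\prod_{j=1}^d\frac{T_{m_1}(1-\cos2\pi r+\cos2\pi x_j)}{T_{m_1}(2-\cos2\pi r)} .$$

Then $\|p\|_\infty=p(0)=1$. Outside the cube, one numerator has its argument in $[-1,1]$, so $|p|\le Ce^{-cmr}$. Inside the cube, $|p|\le|\tau|/\beta$. Apply Lemma 5 with $B=2m/\beta$ and $\varepsilon=\varepsilon_1=Ce^{-cmr}$.

(b) Use the rescaled variable $\xi=mx$. A trigonometric polynomial of degree at most $m$ that is bounded by one extends to an entire function of $\xi$ bounded by $e^{2\pi\|\operatorname{Im}\xi\|_1}$. Moreover $|\nabla_\xi\tau|\ge1/R$ on $Z$.

The implicit function theorem therefore provides $C_R$ holomorphic charts from the unit ball of $\mathbb C^{d-1}$ into $\{|\xi|\le R+1\}$. They are real on real arguments, and the images of the balls of radius $1/2$ cover $Z$.

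Require $p$, of degree $m_1$, to vanish to order $n_1$ at the origin. Require also that its composition with each chart vanish to order $n$ at the center. These are at most $n_1^d+C_Rn^{d-1}$ linear conditions on a space of dimension $(2m_1+1)^d$. So there is a solution with $\|p\|_\infty=1$ for

$$n_1=\lfloor cm\rfloor,\qquad n=\lfloor c_Rm^{d/(d-1)}\rfloor .$$

By the Schwarz lemma, $|p|\le\varepsilon:=C_R2^{-n}$ on $Z$, and $|p|\le\varepsilon_1:=C_R2^{-n_1}$ on $\{|\xi|\le R\}$.

If $|\tau(x)|\le1/(2R)$, following the gradient from $x$ reaches $Z$ within distance $2R|\tau(x)|/m$. Otherwise $|p(x)|\le2R|\tau(x)|$. In both cases $|p|\le\varepsilon+CR|\tau|$. For large $m$, Lemma 5 applies with $B=2m$.

(c) In this part $O(\cdot)$ and $C'$ may depend on $\tau_0$ and $m$. The analytic Morse lemma gives a real-analytic coordinate $\xi\in\mathbb C$ near the origin in which $\tau_0=-|\xi|^2$. Then $Z=\{|\xi|=r\}$, and $\operatorname{dist}(x,Z)=O(|\tau(x)|/r)$ on all of $\mathbb T^2$.

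For $h$ in a bounded subset of $V$, expand $h=\sum h_{jl}\,\xi^j\bar\xi^{\,l}$. The Fourier coefficients $\alpha_j(h)$ of $\theta\mapsto h(re^{i\theta})$ satisfy

$$|\alpha_j(h)|\le C'(C'r)^{|j|},\qquad\alpha_j(h)=r^j\big(h_{j0}+O(r^2)\big)\ \text{ for each fixed }j\ge0. \tag{5}$$

Require $p$ to vanish to order $n_1=\lceil2C_1\rceil+1$ at the origin, and require $\alpha_j(p)=0$ for $|j|<n=\lfloor cD\rfloor$. These are at most $n_1^2+2n$ real conditions. For $m\ge m_0$ there is a solution of degree $m_1$ with $\|p\|_\infty=1$, and $n>2n_1$.

For small $r$, (2) holds with $B=r^{-2}$, $\varepsilon=O(r^n)$ and $\varepsilon_1=O(r^{n_1})$. Lemma 5 now applies whenever $K\le r^{-n/12}$. ∎

## 4 Exact recovery by standard weight decay

We now show that standard weight decay does succeed eventually.

**Theorem 6.** *Under Assumption 1, $f$ is recovered for all $K\ge M^{Cm}\lambda^{-C}$.*

**Corollary 7.** *Let the $WD$ weights of $\tau_1,\dots,\tau_W$ be independent, each uniform on a subinterval of $[-1,1]$ of length $\delta$. With probability at least $1-\kappa$, the following holds. If every $\tau_i$ changes sign, then for all nonzero $a_1,\dots,a_W$ the teacher is regular and*

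$$K_*(f)\le\Big(\frac{DW}{\delta\kappa}\Big)^{CD^3}.$$

*In particular, almost every teacher whose neurons change sign is regular.*

For example, perturb the weights of $\tau^{\rm F}$ with $\delta=c/D$. For large $m$, Corollaries 4 and 7 give, with probability at least $1-1/D$,

$$\exp\big(cD^{1/(d-1)}\big)\le K_*\le\exp\big(CD^3\log D\big). \tag{6}$$

For small dots the exponents match. Call $\tau_0\in V$ on $\mathbb T^2$ *irreducible* if $(\zeta_1\zeta_2)^m\tau_0$ is an irreducible polynomial of bidegree $(2m,2m)$ in $\zeta_j=e^{2\pi ix_j}$. Reducible polynomials have codimension at least $2m$, while a double zero at the origin imposes three conditions. So for $m\geq2$, a generic $\tau_0$ in Theorem 3(c) is irreducible.

**Corollary 8.** *Let $d=2$ and $m\ge m_0$, and let $\tau_0$ be as in Theorem 3(c) and irreducible. For all sufficiently small $r>0$,*

$$r^{-cD}\le K_*\big([\tau_0+r^2]_+\big)\le r^{-CD},$$

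*where $c$, $C$ and $m_0$ are absolute constants.*

### 4.1 Construction of the certificate

*Proof of Theorem 6.* Let $s_i=\operatorname{sign}a_i$. We construct a trigonometric polynomial $q$ of degree $K$ such that

$$\langle q,h\rangle=0,\qquad\langle q,h\operatorname{sign}\tau_i\rangle=s_i\langle\tau_i,h\rangle\qquad\text{for all }h\in V\text{ and all }i, \tag{7}$$

$$\big|\langle q,|\sigma|\rangle\big|<1\qquad\text{for all unit }\sigma\in V\setminus\{\pm\tau_1,\dots,\pm\tau_W\}. \tag{8}$$

These conditions do not change if $\tau_i$ is replaced by $-\tau_i$, so we may assume $\tau_i'(z_i)>0$ while constructing $q$. Set $\varepsilon=(\lambda M^{-m})^{C_2}$ and let $K\ge\varepsilon^{-C_3}$, where $C_2$ and then $C_3$ are large constants.

**Step 1: a test function for one neuron.** Fix $i$. Write $\rho=x_1-\psi_i(y)$, and $\tilde h(y)=h(\psi_i(y),y)$ for the restriction of a function to the graph. Let $\chi\le C/|Q_i|$ be a rescaled smooth bump of integral one supported in $Q_i$, and let $\nu=\chi\,dy$.

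By Assumption 1(b), $\int\tilde h^2d\nu\ge\lambda^2\|h\|^2/2$ for $h\perp\tau_i$. Hence there is $\omega\in V$ with $\|\omega\|\le M^C\lambda^{-2}$ such that

$$\int\tilde\omega\,\tilde h\,d\nu=\int\big(\widetilde{h'}\big/\widetilde{\tau_i'}\big)\,d\nu-\langle\tau_i,h\rangle \tag{9}$$

for $h\perp\tau_i$. Both sides vanish at $h=\tau_i$, so (9) holds on all of $V$.

Let $\varphi$ be smooth, even, supported in $[-1,1]$ and nonincreasing on $[0,1]$, with $\varphi(0)=1$. Define

$$A=\chi(y)\big(1/\widetilde{\tau_i'}(y)+\tilde\omega(y)\rho\big),\qquad\Phi=\varphi(\rho/\varepsilon)A,\qquad q_i=\tfrac12\Phi''.$$

For $|\rho|\le M\sqrt\varepsilon$, the function $A$ equals $\chi/\widetilde{\tau_i'}$ to within one percent. In particular $0\le\Phi\le2\Lambda\chi$.

Integrating by parts on the two sides of the graph and using (9), we get

$$\langle q_i,h\operatorname{sign}\tau_i\rangle=\int\big(\Phi h'-\Phi'h\big)\big|_{\rho=0}\,dy+\frac12\int\Phi h''\operatorname{sign}\rho=\langle\tau_i,h\rangle+O(\varepsilon M^C\|h\|).$$

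Similarly, $\langle q_i,h\rangle=O(\varepsilon M^C\|h\|)$. The same bound holds for $\langle q_i,h\operatorname{sign}\tau_j\rangle$ when $j\ne i$, because $\tau_j$ has constant sign on the support of $q_i$. Thus $q^0=\sum_is_iq_i$ satisfies (7) up to an error of $\varepsilon M^C\|h\|$.

**Step 2: passage to a trigonometric polynomial.** Let $\mathcal T$ be the space of functions $u=h_0+\sum_ih_i\operatorname{sign}\tau_i$ with $h_0,\dots,h_W\in V$. We claim that

$$\max_{0\le i\le W}\|h_i\|\le M^{Cm}\|u\|. \tag{10}$$

On the two sides of the graph in the $i$-th box, $u$ agrees with two elements of $V$ that differ by $2h_i$. Each side contains a cube $Q$ of side $M^{-10}$. Lagrange interpolation on a uniform grid in $Q$, averaged over shifts of the grid, gives $\|h\|\le M^{Cm}\|h\|_{L^2(Q)}$ for $h\in V$. This bounds $h_1,\dots,h_W$, and the triangle inequality bounds $h_0$.

Let $S$ be convolution with the product Fejér kernel of degree $K$. The mean of $|z|^{1/2}$ under this kernel is at most $CK^{-1/2}$. The Lipschitz constant of $q^0$ is at most $\varepsilon^{-C}$. By (10) and Assumption 1(a), every $u\in\mathcal T$ satisfies $\|u(\cdot+z)-u\|\le M^{Cm}|z|^{1/2}\|u\|$. Our choice of $K$ therefore gives

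$$\|Sq^0-q^0\|_\infty\le\varepsilon,\qquad\langle Su,u\rangle\ge\|u\|^2/2\quad\text{for }u\in\mathcal T. \tag{11}$$

So there is $v\in\mathcal T$ with

$$\langle Sv,u\rangle=\sum_is_i\langle\tau_i,h_i\rangle-\langle Sq^0,u\rangle\qquad\text{for all }u\in\mathcal T.$$

By Step 1, (10) and (11), it satisfies $\|v\|_\infty\le\varepsilon M^{Cm}$. Then $q=S(q^0+v)$ satisfies (7) exactly, and $\|q-q^0\|_\infty\le1/M$.

**Step 3: neurons far from the teacher.** Let $\sigma$ be a unit vector at distance at least $\sqrt\varepsilon$ from every $\pm\tau_i$. Fix $i$, and let $h$ be the component of $\sigma$ orthogonal to $\tau_i$. Then $\|h\|\ge\sqrt\varepsilon/2$ and $\tilde\sigma=\tilde h$.

On a line with $y$ fixed, either $\sigma$ vanishes identically and contributes nothing, or it has at most $2m$ roots and

$$\frac12\int\Phi''|\sigma|\,dx_1=\sum_{\text{roots}}\Phi\,|\sigma'|+\frac12\int\Phi\sigma''\operatorname{sign}\sigma\,dx_1 .$$

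A root contributes only if $|\rho|\le\varepsilon$ there. In that case $|\tilde h(y)|\le M^2\varepsilon\le\lambda\|h\|$. By Assumption 1(b), such $y$ have $\nu$-measure at most $CM^{-5}$. Therefore

$$\big|\langle q_i,|\sigma|\rangle\big|\le Cm\Lambda M^{-3}+\varepsilon M^C .$$

Summing over $i$ and adding $\|q-q^0\|_\infty$ gives $|\langle q,|\sigma|\rangle|\le1/2$.

**Step 4: neurons near the teacher.** Since $|\sigma|=|-\sigma|$, it remains to treat unit $\sigma$ with $0<t=\|\sigma-\tau_i\|<\sqrt\varepsilon$. Put $e=|\sigma|-\sigma\operatorname{sign}\tau_i$. This function vanishes on the support of $q_j$ for $j\ne i$. By (7),

$$s_i\langle q,|\sigma|\rangle=1-t^2/2+\langle q_i,e\rangle+s_i\langle q-q^0,e\rangle. \tag{12}$$

Where $e\neq0$, both $|\sigma|$ and $|\tau_i|$ are at most $\sqrt D\,t$. By Assumption 1(a), the last term of (12) is at most $2\Lambda Dt^2/M\le t^2/4$ in absolute value.

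On each line through the $i$-th box, $\sigma$ is increasing and has one root, at $\rho=\rho_0$ with $|\rho_0|\le Mt$. Let $\Psi=A-\Phi=(1-\varphi(\rho/\varepsilon))A$. Then $\Psi''=-\Phi''$ and $\Psi(0)=\Psi'(0)=0$, so

$$\int q_ie\,dx_1=\int_0^{\rho_0}\Psi''\sigma\,d\rho=-\Psi(\rho_0)\sigma'(\rho_0)+\int_0^{\rho_0}\Psi\sigma''\,d\rho .$$

Between $0$ and $\rho_0$ we have $0\le\Psi\le1.1\,\Psi(\rho_0)$. Since $|\rho_0|\le M\sqrt\varepsilon$, the last integral is at most one percent of $\Psi(\rho_0)\sigma'(\rho_0)$ in absolute value. The right-hand side thus lies in $[-1.2\chi(y),0]$, and $\langle q_i,e\rangle\in[-1.2,0]$.

So (12) lies in $(-1,\,1-t^2/4]$. This proves (8).

**Step 5: conclusion.** Let $g=\sum_jb_j[\sigma_j]_+$ have unit neurons, nonzero $b_j$, and the same samples as $f$. Since $q\perp V$ and $2[\sigma]_+=\sigma+|\sigma|$,

$$\sum_i|a_i|=2\langle q,f\rangle=2\langle q,g\rangle=\sum_jb_j\langle q,|\sigma_j|\rangle\le\sum_j|b_j| .$$

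Hence the teacher is a minimizer. If $g$ is also one, then by (8) each $\sigma_j$ is some $\pm\tau_i$. It follows that $g-f\in\mathcal T$. Since $S(g-f)=0$, (11) gives $g=f$. ∎

### 4.2 Verification of the assumption

We use two classical estimates.

- **Remez inequality [4].** Let $P$ be a polynomial of degree at most $n$, let $\mathcal K\subset\mathbb R^N$ be a convex body, and let $E\subset\mathcal K$ have positive measure. Then $\sup_{\mathcal K}|P|\le(4N|\mathcal K|/|E|)^n\sup_E|P|$.
- **Sublevel estimate [6].** If $j\ge1$ and $|u^{(j)}|\ge\mu$ on an interval, then the subset of that interval on which $|u|\le s$ has measure at most $Cj(s/\mu)^{1/j}$.

*Proof of Corollary 7.* Let $\partial_v$ be the derivative in the $y$ variables along $v=(1,2m+1,\dots,(2m+1)^{d-2})$. The vector field

$$X=\tau'\,\partial_v-(\partial_v\tau)\,\partial_1$$

is tangent to the level sets of $\tau$. Let $\Delta(\tau,z)$ be the determinant, in the orthonormal basis of $V$, of the map

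$$h\mapsto\big(h'(z),\ h(z),\ Xh(z),\ \dots,\ X^{D-2}h(z)\big). \tag{13}$$

It is a homogeneous polynomial of degree at most $D^2$ in the nonconstant coefficients of $\tau$.

**The determinant is not identically zero.** Restriction to the subtorus $\{(x_1,tv)\}$ identifies $V$ with the full space of trigonometric polynomials of bidegree $\big(m,((2m+1)^{d-1}-1)/2\big)$. A generic element $\tau$ of this space is irreducible and has full bidegree. Choose one that has a real zero with $\tau'\ne0$.

By Bézout's theorem, only multiples of $\tau$ vanish on an arc of its zero curve. So along the flow of $X$, the space $V$ restricts to a space of analytic functions of dimension $D-1$. Its Wronskian is nonzero at some point $z$ of the arc, and there $\Delta(\tau,z)\ne0$.

Translations act orthogonally on $V$, so the supremum of $|\Delta(\cdot,z)|$ over the unit ball does not depend on $z$. The polynomial $\Delta(\cdot,0)$ is nonzero at some $\tau$ whose coefficients of $\cos2\pi k\cdot x$ and $\sin2\pi k\cdot x$ are integers in $[0,D^2]$. Its value there is an integer times nonnegative powers of $2\pi$ and $\sqrt2$. By homogeneity, the supremum is at least $D^{-CD^2}$.

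**A good zero exists.** Put $\Gamma=C_4DW/(\delta\kappa)$ with $C_4$ large. Apply the Remez inequality first on segments issuing from the center of the box of weights, and then on the box itself. For each $z$ and $s\in(0,1)$, this gives

$$\mathbb P\big(|\Delta(\tau_i,z)|\le(\delta s/D)^{CD^2}\big)\le s .$$

Let $E_i$ be the set of $z$ such that $|\Delta(\tau_i,z)|\le\Gamma^{-C_5D^2}$, or $|\tau_j(z)|\le\Gamma^{-C_5}$ for some $j\ne i$. By increasing $C_5$, we can make $\mathbb E|E_i|$ smaller than any fixed power of $1/\Gamma$.

The constant coefficient of $\tau_i$ has density at most $1/\delta$ and is independent of $E_i$. Conditioning on all other weights gives three facts.

- With probability at least $1-C/(\delta\Gamma)$, neither the maximum nor the minimum of $\tau_i$ lies within $1/\Gamma$ of zero. If $\tau_i$ also changes sign, its zero set separates two balls of radius $\Gamma^{-C}$, and so has area at least $\Gamma^{-C}$.
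- By the coarea formula, the expected area of $\{\tau_i=0\}\cap E_i$ is at most $D^C\delta^{-1}\,\mathbb E|E_i|$.
- With probability at least $1-C/(\delta\Gamma)$, we have $|\{|\tau_i|\le s\}|\le\Gamma s$ for all $s$. This is the weak-type maximal inequality, applied to the distribution of the nonconstant part of $\tau_i$.

By Markov's inequality and a union bound, with probability at least $1-\kappa$ these events all hold, and every sign-changing $\tau_i$ has a zero $z_i\notin E_i$.

**The assumption holds at this zero.** Normalize $\tau_i$, which changes it by a factor between $\Gamma^{-C}$ and $\Gamma^C$. For unit $h$ and $j\le D$, the function $X^jh$ and its gradient are bounded by $D^{CD}$. Hence the least singular value of (13) at $z_i$ is at least $\Gamma^{-CD^2}$.

Taking $h=\tau_i$ in (13) bounds $|\tau_i'(z_i)|$ from below. This proves Assumption 1(a) with $\Lambda=\Gamma^{CD^2}$.

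Next let $h\perp\tau_i$ be a unit vector. Subtracting a multiple of $\tau_i$ kills the first entry of (13), keeps the other entries, and does not reduce the norm. So $|X^jh(z_i)|\ge1/\Lambda$ for some $j\le D-2$, after enlarging the constant in $\Lambda$. Then $|X^jh|\ge1/(2\Lambda)$ on the whole box.

On the graph, the flow lines of $X$ project to segments of $Q_i$ parallel to $v$, traversed at speed at most $D^C$. If $j\ge1$, the sublevel estimate and Fubini's theorem bound the fraction in Assumption 1(b) by $M^C(2\Lambda\lambda)^{1/D}$. If $j=0$, the fraction is zero for $\lambda<1/(2\Lambda)$. We may therefore take $\lambda=M^{-CD}$, and Theorem 6 gives $K_*\le M^{CD}$. ∎

*Proof of Corollary 8.* We keep the notation of the proof of Theorem 3(c), and allow $c',C'>0$ to depend on $\tau_0$ and $m$. The oval $Z$ has a point at which $|\tau'|\ge c'r$, and $|\{|\tau|\le s\}|\le C's$. So Assumption 1(a) holds with $\Lambda=C'/r$. The interval $Q_1$ corresponds to an arc of angles of length comparable to $r^9$.

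Suppose that $h\in V$ is not a multiple of $\tau_0$. By irreducibility and Bézout's theorem, it vanishes to order at most $J=8m^2$ along the complex branch $\bar\xi=0$ of $\{\tau_0=0\}$. By compactness, $\max_{j\le J}|h_{j0}|\ge c'$ for all unit $h\perp\tau$ and all small $r$.

By (5), $\mu=\max_{|j|\le J}|\alpha_j(h)|\ge c'r^J$. Also by (5), $h(re^{i\theta})/\mu$ is within $O(r)$, in $C^{2J+1}$, of a trigonometric polynomial of degree $J$ whose largest coefficient has modulus one.

Such polynomials have zeros of order at most $2J$. By compactness, we can cover the circle by $C'$ intervals, on each of which some derivative of $h(re^{i\theta})/\mu$ of order at most $2J$ has modulus at least $c'$. The sublevel estimate gives

$$\big|\{\theta:|h(re^{i\theta})|\le r^{31J}\}\big|\le C'r^{15}.$$

This is a fraction $O(r^6)$ of the arc, which is less than $M^{-5}$ for small $r$. So Assumption 1(b) holds with $\lambda=r^{31J}$.

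Since $J\le2D$, Theorem 6 gives the upper bound. The teacher is regular, so Corollary 4 gives the lower bound. ∎

## 5 Other penalties and restricted features

### 5.1 Width two with an arbitrary penalty

A change of penalty repairs the width-one case [10]. At width two no admissible penalty does, even one that depends on $K$.

**Theorem 9.** *There are angles $\theta_m\to\pi/2$ with the following property. For every $m\ge2$, every $K$ and every admissible $\eta$, some set of width-two teachers of positive measure is not recovered, although the two weight vectors of each teacher make an angle of at least $\theta_m$.*

*Proof.* The infimum in (1) is a seminorm $N_\eta$ on sample vectors. If it vanishes identically, Lemma 1 shows that no regular teacher is recovered. Otherwise $N_\eta(\mathcal F_K\delta_z)>0$ for some $z$, because the samples of point masses span the space. Take $z$ as the origin, and define

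$$\tau_\pm=-\sum_j(1-\cos2\pi x_j)\cdot(2\pm\sin2\pi x_1)^{m-1}.$$

These polynomials are nonpositive and vanish only at the origin. Their $L^2$ mass concentrates near $x_1=\pm1/4$, so the angle between them tends to $\pi/2$ as $m\to\infty$. Let $\theta_m$ be $1-1/m$ times that angle.

Put $a_\pm=1/\int[\tau_\pm+\varepsilon]_+$ and

$$f=a_+[\tau_++\varepsilon]_+-a_-[\tau_-+\varepsilon]_+ .$$

As $\varepsilon\to0$, the samples of both $a_\pm[\tau_\pm+\varepsilon]_+$ tend to $\mathcal F_K\delta_z$. Hence $N_\eta(\mathcal F_Kf)\to0$. On the other hand,

$$\liminf_{\varepsilon\to0}a_\pm\,\eta(\tau_\pm+\varepsilon)\ge N_\eta(\mathcal F_K\delta_z)>0,\qquad a_\pm\,\eta(-\tau_\pm-\varepsilon)\to\infty .$$

So for small $\varepsilon$, the value $N_\eta(\mathcal F_Kf)$ is strictly below the bound in Lemma 1. This inequality persists in a neighborhood of the parameters, in which almost every teacher is regular. ∎

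### 5.2 Positive teachers with four features

Now let $d=2$, and restrict all neurons to the span of $\cos2\pi x_j$ and $\sin2\pi x_j$ for $j=1,2$. The theorem of [11] covers positive teachers in which each neuron has nonzero and unequal amplitudes in the two variables. The following teachers are of this kind.

**Theorem 10.** *For every $W\ge3$, every $K$ and all sufficiently small $\gamma>0$, standard weight decay does not recover*

$$f=\frac1W\sum_{j=1}^W\big[\sin2\pi x_1+\gamma\cos2\pi(x_2-j/W)\big]_+ .$$

*Proof.* Each neuron has a zero curve on which $\cos2\pi x_1=\sqrt{1-\gamma^2\cos^22\pi(x_2-j/W)}$. This function of $x_2$ has positive mean, while the other three features have mean zero on the curve. It follows that only multiples of the neuron vanish there. The proof of Lemma 1 then shows that every network equal to $f$ costs at least $\sqrt{(1+\gamma^2)/2}$.

The samples of $[\sin2\pi x_1+w_1\cos2\pi x_2+w_2\sin2\pi x_2]_+$ are smooth in $(w_1,w_2)$ near zero. A quadratic polynomial has the same average over $W\ge3$ equally spaced points of a circle as over the whole circle. Therefore $\mathcal F_Kf=\mathcal F_K\bar f+O_K(\gamma^3)$, where

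$$\bar f(x)=\int_0^1[\sin2\pi x_1+\gamma\cos2\pi t]_+\,dt .$$

For $0\le\alpha<\pi/2$, we have the identity

$$\sum_\pm[\sin\theta\pm\sin\alpha]_+=\cos\alpha\sum_\pm[\sin(\theta\pm\alpha)]_++\sin\alpha\int_{-\alpha}^\alpha[\sin(\theta-t)]_+\,dt .$$

Indeed, both sides equal $2\sin\theta$ when $\sin\theta\ge\sin\alpha$, zero when $\sin\theta\le-\sin\alpha$, and $\sin\theta+\sin\alpha$ in between.

Half the total mass on the right is $\cos\alpha+\alpha\sin\alpha=1+\frac12\sin^2\alpha+O(\alpha^4)$. Averaging over $\sin\alpha=\gamma|\cos2\pi t|$ writes $\bar f$ as a mixture of neurons with cost $(1+\gamma^2/4+O(\gamma^4))/\sqrt2$.

In the restricted model, $N_K$ is still a norm on the span of the sample vectors of neurons. Hence, for small $\gamma$,

$$\sqrt2\,N_K(f)\le1+\gamma^2/4+O_K(\gamma^3)<\sqrt{1+\gamma^2}.\qquad∎$$

## 6 Discussions and Conclusions

The three sampling conjectures of [10, 11] are false. Standard weight decay does recover generic Fourier feature networks, but a single dot can require exponentially many samples in the embedding dimension. The same dot is determined by $O(D)$ samples, so the obstruction comes from the penalty. By Corollary 4, it extends beyond the teacher–student setting: at subexponential sample sizes, global minimizers never contain a dot neuron.

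Three questions remain open. First, our exponents match for small planar dots, but the bounds in (6) leave a polynomial gap in the exponent. Second, apart from Remark 1, we prove that recovery is not exact and do not bound the error from below. Third, our lower bounds concern sets of teachers of positive measure. They do not decide whether $K=O(m)$ suffices with high probability for a uniformly random neuron as $m\to\infty$.
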